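# Sharp Rates for the Smoothing of Convex Constraints in Systems of Elliptic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans and Tiba showed that an ε-uniform smoothing of a scalar maximal monotone graph changes the state of an elliptic variational inequality by at most ε. We study how far this extends to the Laplacian acting on states constrained to a convex body of $\mathbb R^m$, $m\ge2$. We consider the smoothings built from the distance to the body, which include theirs and Yosida's. For the ε-uniform ones, an $O(\varepsilon)$ bound independent of the control holds if and only if the body is a polytope. For uniformly bounded controls and $m=2$ we characterize all bodies for which the error is $O(\varepsilon)$; those without corners are exactly those whose curvature has bounded variation. For every $m\ge2$ and $0<\alpha<1$, the optimal rate for uniformly bounded controls in the class of $C^{2,\alpha}$ bodies is $\varepsilon^{(1+\alpha)/2}$. It cannot be improved even for the optimal value of a fixed control problem with continuous data.

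## 1. Introduction

The proof of Pontryagin's principle by Bonnans and Tiba [3] replaces a maximal monotone graph in $\mathbb R\times\mathbb R$ by an *ε-uniform approximation*, a graph lying within horizontal distance ε of it. The state then moves by at most ε in the maximum norm, whatever the graph and the control [3, Theorem 3.1]. For a bounded control set, the infimal cost moves by $O(\varepsilon)$ [3, Theorem 4.1]. The notion makes sense in $\mathbb R^m$, but the proof uses the order of $\mathbb R$. We determine what remains of the two estimates for the system $-\Delta y+\beta(y)\ni u$, where β is the normal cone to a convex body $\mathcal C\subset\mathbb R^m$.

Scalar regularization is well understood; see Nochetto [11] for maximum norm estimates and [1] for a recent treatment. For vector-valued constraints, the literature we know is mainly about regularity [7], [5], [10]. The general error estimate available for them is the $O(\sqrt\varepsilon)$ given by monotonicity. The closest results to ours concern evolution problems. The Skorokhod map with normal reflection on a polyhedron is Lipschitz in the maximum norm [8], [4], [9], and Słomiński [12] obtains better upper bounds for penalized diffusions in polyhedra than in general convex sets. For the elliptic problem we know of no earlier lower bound of order larger than ε, and of no necessary condition for the linear rate.

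We use smoothings of the form $b(d/\varepsilon)\nabla d$, where $d$ is the distance to $\mathcal C$, and prove four results.

First, when the smoothing is ε-uniform, an estimate $C\varepsilon$ with $C$ independent of the control holds exactly for polytopes. It already fails for a disc.

Second, for uniformly bounded controls we classify the planar bodies having the linear rate, with no a priori regularity assumption. They have finitely many corners and bounded curvature elsewhere. In addition, the curvature has uniformly bounded variation on the arcs that are no longer than their distance to the corners.

Third, for uniformly bounded controls and every $m\ge2$, a $C^{2,\alpha}$ boundary gives the rate $\varepsilon^{(1+\alpha)/2}$. For $0<\alpha<1$ some such body attains this rate, even in the $L^1$ norm.

Fourth, the loss affects the optimal value of fixed control problems. In particular, no rate better than $\sqrt\varepsilon$ holds for all $C^2$ bodies and all continuous data.

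The lower bounds have a common source. A control can make the depth at which the smoothed state penetrates the constraint oscillate in step with the geometry of the boundary. The normal reactions then have a tangential mean much larger than ε.

Section 2 fixes the setting. Section 3 contains the two lower estimates and Section 4 the upper ones. The main theorems are stated and proved in Section 5. The Appendix constructs the defining functions used in Section 4.

## 2. Setting the Problem

Let Ω be a bounded open set of $\mathbb R^n$, $n\ge1$, with $C^2$ boundary Γ. Let $\mathcal C\subset\mathbb R^m$, $m\geq 2$, be compact and convex, with $0$ in its interior. We denote by $P$ the projection onto $\mathcal C$ and by β its normal cone. The signed distance to $\partial\mathcal C$, negative inside, is a convex function denoted by $d$.

Fix an increasing homeomorphism $b:[0,t_*)\to[0,\infty)$, where $0<t_*\le\infty$, and set $b=0$ on $(-\infty,0)$. Define
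$$\beta_\varepsilon(p)=b(d(p)/\varepsilon)\,\nabla d(p)\quad\text{if }0<d(p)<\varepsilon t_*,\qquad \beta_\varepsilon=0\quad\text{on }\mathcal C .$$
The choice $b(t)=t$ is Yosida's approximation. If $t_*\le1$, then $\beta_\varepsilon(p)\in\beta(Pp)$ with $|p-Pp|\le\varepsilon$, and we call $\beta_\varepsilon$ *ε-uniform*. The choice $b(t)=\tan^2(\pi t/2)$ is the one in [3, Section 3.2, Cases 2 and 3].

For $u\in L^\infty(\Omega;\mathbb R^m)$, the states $y=y_u$ and $v=y_u^\varepsilon$ vanish on Γ and solve
$$-\Delta y+\xi=u,\quad \xi\in\beta(y);\qquad\qquad -\Delta v+\eta=u,\quad\eta=\beta_\varepsilon(v).\tag{2.1}$$
For $M>0$ we put
$$E_M(\varepsilon)=\sup\{\|y_u^\varepsilon-y_u\|_\infty:\ \|u\|_\infty\le M\}.$$
The letters $c,C$ denote positive constants independent of ε. The following facts are standard.

**Theorem 2.1.** *Let $\|u\|_\infty\le M$ and $\delta=\varepsilon b^{-1}(M)$. Each equation in (2.1) has a unique solution, which lies in $W^{2,s}$ for all finite $s$. Moreover*
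$$|\xi|,|\eta|\le M,\qquad d(v)\le\delta,\qquad \|y\|_{C^1}+\|v\|_{C^1}\le CM,\qquad\|y-v\|_\infty\le C\sqrt{M\delta}.$$

*Proof.* Uniqueness follows from monotonicity. Truncate $b$ at the level $M+1$ and obtain $v$ by convex minimization. The map $p\mapsto(d(p)-\delta)_+\nabla d(p)$ is the identity minus the projection onto $\{d\le\delta\}$, so it is monotone and Lipschitz. Testing with its value at $v$ gives
$$\int_\Omega\big(b(d(v)/\varepsilon)-M\big)(d(v)-\delta)_+\,dx\le0 .$$
Hence $d(v)\le\delta$, the truncation is inactive, and $|\eta|\le M$. Linear theory [6] gives the $W^{2,s}$ and $C^1$ bounds. Letting $\varepsilon\to0$ in the inequalities $\eta\cdot(v-p)\ge0$, $p\in\mathcal C$, produces $y$ and ξ.

Finally, $\xi\cdot(y-v)\ge\xi\cdot(Pv-v)\ge-M\delta$ and $\eta\cdot(v-y)\ge0$. Thus $\Delta|y-v|^2\ge-2M\delta$, and the maximum principle gives the last bound. □

To obtain lower estimates we compare $y^\varepsilon_u$ with explicit functions $\tilde v\in H^1_0$. Put $R=u+\Delta\tilde v-\beta_\varepsilon(\tilde v)$ and $e=y_u^\varepsilon-\tilde v$. Then
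$$-\Delta e+\beta_\varepsilon(y_u^\varepsilon)-\beta_\varepsilon(\tilde v)=R,\qquad\|\nabla e\|_2^2\le\langle R,e\rangle.\tag{2.2}$$

## 3. Lower Estimates

After a translation, $[-3L,3L]^n\subset\Omega$ for some $L>0$. We put $Q=(-2L,2L)^n$ and write $x=(x_1,x')$. We fix $\chi_0\in C_c^\infty(\Omega)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $Q$.

### 3.1. *States Alternating Between Two Points*

Call $p\in\partial\mathcal C$ *round* if it lies on a closed ball contained in $\mathcal C$, of radius $r_0>0$ say. Round points are dense in $\partial\mathcal C$, since a boundary point nearest to an interior point is round. The outer unit normal ν at a round point is unique. If $\nu'$ is an outer unit normal at $p'\in\partial\mathcal C$, then
$$|\nu'-\nu|\le2|p'-p|/r_0.\tag{3.1}$$
Indeed, $p-r_0\nu+r_0\nu'\in\mathcal C$ gives $r_0(1-\nu\cdot\nu')\le\nu'\cdot(p'-p)\le(\nu'-\nu)\cdot(p'-p)$.

**Theorem 3.1.** *There are $c,C_0>0$ and $k_0\ge1$, depending only on $\Omega,\mathcal C,b$, with the following property. Let $p_1,p_2$ be round points whose normals satisfy $0<a:=|\nu_1-\nu_2|\le1$. If $k\ge k_0$ and $M\ge C_0(1+k^2|p_1-p_2|)$, then*
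$$K:=\liminf_{\varepsilon\to0}\frac{E_M(\varepsilon)}{\varepsilon}\ \ge\ \frac{c\,ak^2}{1+a^2k^2}.$$

*Proof.* We may assume $K<\infty$. We use a small parameter $r>0$, and let first ε and then $r$ tend to $0$.

(a) *A reference state.* For $j=1,2$, let $A_j$ be the union of the closed $r$-neighborhoods of the plates $\{i/k\}\times[-L,L]^{n-1}$, where $|i|\le kL$ and $i\equiv j \pmod 2$. Put $A=A_1\cup A_2$ and $s=\operatorname{dist}(\cdot,A)$. The components of $A$ are convex. Hence on $\{s\le 2r\}$ we have $|D^2(s^2/2)|\le1$, and $|\Delta s|\le n/r$ off $A$.

Choose a smooth $Y:\mathbb R\to[p_1,p_2]$ with $Y(t)=p_j$ when $|t-i/k|\le1/(4k)$ and $i\equiv j$, and with $k|Y'|+|Y''|\le Ck^2|p_1-p_2|$. Since $\nu_j\cdot p_j>0$, a fixed cutoff gives a smooth curve $\pi_j:[0,2]\to\mathbb R^m$ such that $\pi_j(t)=t\nu_j$ on $[0,1]$, $\pi_j=p_j$ near $2$, and $\nu_j\cdot\pi_j>0$ on $(0,2]$. Set
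$$y^0=\begin{cases}p_j-r^2\pi_j\big(s^2/(2r^2)\big)&\text{within distance }2r\text{ of }A_j,\\ (1-r^2)\chi_0(x)Y(x_1)&\text{elsewhere.}\end{cases}$$
For small $r$, this function equals $p_j$ on $A_j$ and lies in the interior of $\mathcal C$ off $A$. Also $|\Delta y^0|\le C(1+k^2|p_1-p_2|)$.

(b) *Boundary layers.* For $0<g<t_*$ put $V(t)=g-t^2/2$, $t\ge0$. By the intermediate value theorem, some $t_0\in(0,\sqrt{2g})$ satisfies $t_0=\int_{t_0}^\infty b(V)\,dt$. Define $Z\in C^{1,1}$ by
$$Z=V\ \text{ on }[0,t_0],\qquad Z''=b(V)\ \text{ on }(t_0,\infty).$$
Then $Z$ is nonincreasing, $Z>V$ on $(t_0,\infty)$, and $Z$ equals a constant $G\in(0,g)$ on $[\sqrt{2g},\infty)$. Carry this out for a fixed $g_1$, and then for $g_2=G_1$. We obtain $V_j,Z_j,G_j$ with $G_1>G_2$, all depending only on $b$.

Choose $\zeta^0,\zeta^1\in C_c^\infty(\Omega;\mathbb R^m)$ equal to $G_j\nu_j$ and $g_j\nu_j$, respectively, within distance $r$ of $A_j$. Put
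$$\tilde v=y^0+\varepsilon\zeta^1,\qquad y=\tilde v-\varepsilon\zeta^0-\varepsilon\big(Z_j(s/\sqrt\varepsilon)-G_j\big)\nu_j ,$$
where the last term is present only near $A_j$. For small ε, both functions lie in the interior of $\mathcal C$ on $\{s\ge r\}$. Within distance $r$ of $A_j$, with the profiles evaluated at $s/\sqrt\varepsilon$,
$$\tilde v=p_j+\varepsilon V_j\nu_j,\qquad\beta_\varepsilon(\tilde v)=b(V_j)\nu_j,\qquad y=p_j+\varepsilon(V_j-Z_j)\nu_j\in\mathcal C.$$
Let $\xi=b(g_j)\nu_j$ on $A_j$, let $\xi=(b(V_j)-Z_j'')\nu_j$ on the rest of this neighborhood, and let $\xi=0$ elsewhere. Then $\xi\in\beta(y)$. So $y=y_u$ for $u=-\Delta y+\xi$, and $\|u\|_\infty\le M$ for small ε if $C_0$ is large enough. The residual in (2.2) is
$$R=\varepsilon\Delta\zeta^0+\sqrt\varepsilon\,Z_j'\,\Delta s\;\nu_j .$$
Its last term is supported in a layer of thickness $O(\sqrt\varepsilon)$ around $A_j$. The trace inequality therefore gives $\|R\|_{H^{-1}}=O(\varepsilon)$ for fixed $r$.

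(c) *The limit $\varepsilon\to0$.* By (2.2), $e_\varepsilon=(y^\varepsilon_u-\tilde v)/\varepsilon$ is bounded in $H_0^1$. Along a subsequence of a sequence realizing $K$, it converges to some $e_0$ weakly in $H^1_0$, strongly in $L^2$, and a.e. The function $\zeta=\zeta^0+e_0$ is the limit of $(y_u^\varepsilon-y_u)/\varepsilon$ off $A$, and differs from that limit by $(G_j-g_j)\nu_j$ on $A_j$. Thus $|\zeta|\le K$ off $A$, and so also in the trace sense on $\partial A$, while $|e_0|\le K+g_1$ on $A$.

On $A_j$ we have $\beta_\varepsilon(y_u^\varepsilon)\to b(g_j+\nu_j\cdot e_0)\nu_j$ boundedly and a.e. By (2.2), $\beta_\varepsilon(y_u^\varepsilon)-\beta_\varepsilon(\tilde v)\to0$ in distributions. Hence $\nu_j\cdot e_0=0$ on $A_j$, that is,
$$\nu_j\cdot\zeta=G_j\quad\text{on }A_j.\tag{3.2}$$

Since $y_u^\varepsilon\to y^0$ uniformly, the set where $y_u^\varepsilon\notin\mathcal C$ is contained in a shrinking neighborhood of $A$. On this set $-V_j\le|e_\varepsilon|$, because $d(p_j-t\nu_j)=-t$ for small $t$. Consequently $|y_u^\varepsilon-p_j|\le\varepsilon(g_j+2|e_\varepsilon|)$ there.

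Test (2.2) with a function $\phi\in H^1_0$ such that $|\phi|\le C$ and $\nu_j\cdot\phi=0$ near $A_j$. Dividing by ε and using (3.1), we obtain in the limit
$$\Big|\int_\Omega\nabla\zeta\cdot\nabla\phi\,dx\Big|\le\frac{CM}{r_0}(1+K)\,|A|.\tag{3.3}$$
Here $r_0$ is a radius valid for both $p_1$ and $p_2$.

(d) *The tangential force.* Rotate $\nu_1,\nu_2$ by a right angle in their plane to get $\tau_1,\tau_2$. With a suitable orientation, $\tau_1-\tau_2=a\bar\nu$, where $\bar\nu$ is the unit bisector of $\nu_1,\nu_2$. Let $\tau(t)=\tau_j$ when $|t-i/k|\le r$ and $i\equiv j$, and let τ be affine in between. Fix $\chi\in C_c^\infty((-L,L)^n)$ with $\chi\ge0$ and $\int\chi=1$. Then (3.3) holds for $\phi=\chi(x)\tau(x_1)$, as one sees by slightly widening the intervals of constancy and passing to the limit.

Put $k'=(1/k-2r)^{-1}$. The measure $\tau''$ has a mass $(-1)^jak'\bar\nu$ at each point $i/k\pm r$ with $i\equiv j$. On the corresponding faces of $A_j$, (3.2) gives $|\bar\nu\cdot\zeta-G_j|\le aK$. The integrals of χ over the faces of $A_j$ add up to $k+O(1)$. The remaining terms of $\Delta\phi$ are bounded by $C(1+ak)$. Therefore
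$$\int_\Omega\nabla\zeta\cdot\nabla\phi\,dx\ \ge\ ak'\big[k(G_1-G_2)-C-CakK\big]-C(1+ak)(K+|A|).$$
Now let $r\to0$, so that $|A|\to0$. For $k\ge k_0$, comparison with (3.3) gives $c\,ak^2\le K(1+a^2k^2)$. □

### 3.2. *States Running Along the Boundary*

A *Λ-track* is a curve $\gamma\in W^{2,\infty}(\mathbb R;\mathbb R^m)$ with values in $\partial\mathcal C$ such that $|\gamma'|,|\gamma''|\le\Lambda$ and the outer normal is unique and Λ-Lipschitz on a neighborhood of $\gamma([-2L,2L])$ in $\partial\mathcal C$. Let $N(t)$ be the normal at $\gamma(t)$, and define
$$W(\varepsilon)=\sup\Big\{\int N'\cdot G'\,dt:\ G\in C_c^2((-L,L);\mathbb R^m),\ |G|\le\varepsilon,\ |G''|\le1\Big\}.$$
If $G$ is fixed with $|G|\le1$, then $\varepsilon G$ is admissible for small ε. Writing Var for the essential variation, we get
$$\liminf_{\varepsilon\to0}W(\varepsilon)/\varepsilon\ge\operatorname{Var}(N';(-L,L)).\tag{3.4}$$
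We may also take $G=\frac14(l-|\cdot|)_+*S$, where $S\in C_c((-L/2,L/2);\mathbb R^m)$ and $|S|\le1$. For $0<l\le\min(\sqrt\varepsilon,L/2)$ this gives
$$W(\varepsilon)\ge\frac14\int_{-L/2}^{L/2}|N(t+l)-2N(t)+N(t-l)|\,dt.\tag{3.5}$$

Let $\mathcal X$ be the complete metric space of nonnegative continuous functions on $\bar\Omega$ that vanish off $Q$. All the controls
$$u_\lambda=-\Delta y+\lambda(x)N(x_1),\qquad\lambda\in\mathcal X,$$
have the same state $y=\chi_0(x)\gamma(x_1)$. Call $h\in\mathcal X$ *regular* if it is Lipschitz, positive in $Q$, and $\max h<t_*$. The functions $b(h)$ with $h$ regular are dense in $\mathcal X$.

**Theorem 3.2.** *Let $h$ be regular and $\theta>0$. There are $c,C>0$, depending only on $\Omega,\mathcal C,b,\Lambda,h,\theta$, with the following property. For every Λ-track and all sufficiently small ε, some $\lambda\in\mathcal X$ with $\|\lambda-b(h)\|_\infty\le\theta$ satisfies*
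$$\|y^\varepsilon_{u_\lambda}-y_{u_\lambda}\|_{L^1}\ge cW(\varepsilon)-C\varepsilon.$$

*Proof.* Write $W=W(\varepsilon)$. There are an index $i$ and a scalar function $g\in C_c^2((-L,L))$ with
$$|g|\le\varepsilon,\qquad|g''|\le1,\qquad\int N_i'g'\,dt\ge\frac{W}{2m}.$$
The first two bounds imply $|g'|\le2\sqrt\varepsilon$. Fix a nonzero $\chi\ge0$ in $C_c^\infty((-L,L)^{n-1})$, with $\chi=1$ if $n=1$. Put
$$q=\mu\chi(x')g(x_1),\qquad\lambda=b(h+q/\varepsilon)-\Delta q,\qquad\tilde v=y+(\varepsilon h+q)N .$$
For a small $\mu>0$ independent of ε, we have $0\le h+q/\varepsilon<t_*$, $\lambda\in\mathcal X$ and $\|\lambda-b(h)\|_\infty\le\theta$. Since $\beta_\varepsilon(\tilde v)=b(h+q/\varepsilon)N$, the residual for $u=u_\lambda$ is
$$R=\mu\chi g'N'+R_1,\qquad R_1=\varepsilon\Delta(hN)+\partial_1(qN'),\qquad\|R_1\|_{H^{-1}}\le C\varepsilon.$$

We first bound $e=y_u^\varepsilon-\tilde v$ from above. Let $f=e(\cdot,x')$, extended by zero, and let $f_1$ be its mollification at scale $\sqrt\varepsilon$. Write
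$$g'f=(gf_1)'-gf_1'+g'(f-f_1).$$
We have $|gf_1|\le\varepsilon\|f\|_\infty$ and $|(gf_1)''|\le C\|f\|_\infty$. The last two terms have $L^1$ norm at most $C\varepsilon\|f'\|_1$. By the definition of $W$,
$$\Big|\int g'N'\cdot f\,dx_1\Big|\le CW\|f\|_\infty+C\varepsilon\|f'\|_1.$$
Use $\|f\|_\infty^2\le2\|f\|_2\|f'\|_2$ and integrate in $x'$. Then (2.2) gives
$$\|\nabla e\|_2^2\le CW\|e\|_2^{1/2}\|\nabla e\|_2^{1/2}+C\varepsilon\|\nabla e\|_2.\tag{3.6}$$
In particular, $\|\nabla e\|_2\le C(W+\varepsilon)$.

Next test (2.2) with $\phi=\chi_1(\mathbf e_i-N_iN)$. Here $\mathbf e_i$ is the $i$th basis vector, and $\chi_1\in C_c^\infty(Q)$ equals $1$ on $[-L,L]^n$. Since $N'\cdot N=0$, we have $\langle R,\phi\rangle\ge cW-C\varepsilon$. Since $\phi\cdot N=0$, we have $\beta_\varepsilon(\tilde v)\cdot\phi=0$.

Where $\beta_\varepsilon(y_u^\varepsilon)\neq0$, it is a bounded multiple of a normal at $Py_u^\varepsilon$. On $Q$ and for small ε, Theorem 2.1 places this point in the neighborhood where the normal is Lipschitz. As $P\tilde v=y$, it follows that $|\beta_\varepsilon(y_u^\varepsilon)\cdot\phi|\le C|e|$. Thus
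$$cW\le C\|\nabla e\|_2+C\varepsilon.\tag{3.7}$$

We may assume that $W/\varepsilon$ exceeds a large constant, since otherwise there is nothing to prove. Then $cW\le\|\nabla e\|_2\le CW$, and (3.6) yields $\|e\|_2\ge cW$. Nash's inequality $\|e\|_2^{1+2/n}\le C\|\nabla e\|_2\|e\|_1^{2/n}$ gives $\|e\|_1\ge cW$. Since $|\tilde v-y|\le C\varepsilon$, the result follows. □

## 4. Upper Estimates

In this section $y,v,\xi,\eta,\delta$ are as in Theorem 2.1. We put $z=y-v$ and $w=\|z\|_\infty$, so that $\Delta z=\xi-\eta$.

### 4.1. *Polytopes*

The next proof adapts the Lyapunov function method used for polyhedral hysteresis operators and Skorokhod maps. The method goes back to Vladimirov and Kleptsyn; see [8], [4], [9].

**Theorem 4.1.** *If $\mathcal C$ is a polytope, then $w\le C\delta$ with $C$ depending only on $\mathcal C$.*

*Proof.* Let $\nu_j$ be the facet normals. Let $S$ range over the subspaces spanned by subsets of them, including $\{0\}$, and let $\Pi_S$ project onto $S^\perp$. Let $c_*$ be the least nonzero value of $\operatorname{dist}(\nu_j,S)$. Choose $0=l_0<l_1<\dots<l_m$ with
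$$c_*\sqrt{l_{k+1}-l_k}>1+\sqrt{l_k}.$$
Put $\zeta=z/\delta$. For $\theta>0$, let $(S,x_0)$ maximize $|\Pi_S\zeta(x)|^2+l_{\dim S}+\theta|x|^2$ over all $S$ and $x\in\bar\Omega$. Write $k=\dim S$.

At $x_0$, comparison with $\{0\}$ gives $|\zeta-\Pi_S\zeta|\le\sqrt{l_k}$. For $\nu_j\notin S$, comparison with $S+\mathbb R\nu_j$ gives $|\nu_j\cdot\Pi_S\zeta|\ge c_*\sqrt{l_{k+1}-l_k}$. Hence, near $x_0$ and for such $j$, we have $|\nu_j\cdot\zeta|>1$, and $\nu_j\cdot\Pi_S\zeta$ has the sign of $\nu_j\cdot\zeta$. For $\nu_j\in S$ we have $\nu_j\cdot\Pi_S\zeta=0$.

The vector ξ is a nonnegative combination of the normals active at $y$, and these satisfy $\nu_j\cdot\zeta\ge-1$. The vector η is a nonnegative combination of those active at $Pv$, which satisfy $\nu_j\cdot\zeta\le1$. So $\Pi_S\zeta\cdot(\xi-\eta)\ge0$ near $x_0$, and the maximized function is strictly subharmonic there. Therefore $x_0\in\Gamma$. Letting $\theta\to0$ gives $|\zeta|^2\le l_m$. □

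### 4.2. *Curved Boundaries*

For $m=2$ we introduce the following condition.

**(V)** *The boundary has finitely many corners. On each complementary arc the normal is Lipschitz, so that the curvature κ is bounded. Moreover, $\operatorname{Var}(\kappa;I)$ is bounded uniformly over the open arcs $I$ whose length is at most their distance, along $\partial\mathcal C$, to the corners.*

If there is no corner, (V) says that the boundary is $C^{1,1}$ and that κ has bounded variation.

**Theorem 4.2.** *Let $M>0$, and let ε be small.*

(i) *If $\partial\mathcal C$ is of class $C^{2,\alpha}$, $0<\alpha\le1$, then $E_M(\varepsilon)\le C\varepsilon^{(1+\alpha)/2}$.*

(ii) *If $m=2$ and (V) holds, then $E_M(\varepsilon)\le C\varepsilon$.*

Constants may now depend on $M$. Put $\sigma=\delta^{(1+\alpha)/2}$ in case (i) and $\sigma=\delta$ in case (ii). We must show $w\le C\sigma$. We may therefore assume, with $K_0\ge2$ a large constant, that
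$$K_0\sigma\le w\le C\sqrt\delta.\tag{4.1}$$

Cover $\mathcal C$ by an open set $U_0$, relatively compact in its interior, and finitely many small balls $U_j$ centered on $\partial\mathcal C$. We arrange that $3U_j$ contains no corner other than possibly its center. If the center is not a corner, put $d_j=d$.

A ball centered at a corner is listed twice, once for each side. For such a ball, $d_j$ is the signed distance to that side, continued by its tangent beyond the corner. In all cases $d_j$ is convex and $C^{1,1}$ on $3U_j$. Near a corner with indices $i,j$ we have $\mathcal C=\{d_i\le0,\ d_j\le0\}$.

For a matrix $B$ write $B(\nabla v,\nabla v)=\sum_kB\partial_kv\cdot\partial_kv$. The following lemma is proved in the Appendix.

**Lemma 4.1.** *If the balls are small enough, there are smooth functions $\rho_j$ and vector fields $X_j$ on $2U_j$ such that*
$$|D^2\rho_j|\le C,\quad|\nabla\rho_j-\nabla d_j|\le C(\sigma+|d_j|),\quad|X_j|\le Cw,\quad\text{and}\quad|\nabla\rho_j|\le1+C\delta\ \text{ on }\mathcal C\cap 2U_j.\tag{4.2}$$
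*Moreover, wherever $y\in U_j$,*
$$\big|[D^2\rho_j(y)-D^2\rho_j(v)](\nabla v,\nabla v)\big|\le DX_j(v)(\nabla v,\nabla v)+C\sigma w/\delta.\tag{4.3}$$

*Proof of Theorem 4.2.* Extend each $\rho_j$ to a 2-Lipschitz function on $\mathbb R^m$, and put $\rho_0=0$, $X_0=0$. Choose $\omega_j\in C_c^\infty(U_j)$ with $0\le\omega_j\le1$ such that the sets $\{\omega_j=1\}$ cover $\mathcal C$. The two indices of a corner receive the same function.

Let $T(t)=\max(-\delta,\min(t,\delta))$ and $H(t)=\int_0^tT$. Define
$$D_j=\rho_j(y)-\rho_j(v),\qquad\Phi_j=\tfrac12|z|^2-H(D_j)+4\delta w\,\omega_j(y),\qquad\hat z_j=z-T(D_j)\nabla\rho_j(y).$$
The idea of correcting $|z|^2$ by a function of a difference of boundary distances comes from test functions for Neumann problems; see [2].

(a) *A differential inequality.* We work on $\{y\in U_j\}$, drop the index, and write $T$ for $T(D)$. Put $p=\nabla\rho(y)$ and $S_k=(p-\nabla\rho(v))\cdot\partial_kv$. Then $|S|\le Cw$, and
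$$\nabla D=p\cdot\nabla z+S,\qquad\Delta D=p\cdot\Delta z+D^2\rho(y)(\nabla y,\nabla z)+\operatorname{div}S.$$
Since $0\le T'\le1$ and $|\nabla D|^2\le|\nabla D-S|^2+2\nabla D\cdot S$,
$$T'|\nabla D|^2\le(1+C\delta)|\nabla z|^2+2\operatorname{div}(TS)-2T\operatorname{div}S .$$
It follows that
$$\Delta\big(\tfrac12|z|^2-H(D)\big)\ge\hat z\cdot\Delta z-C\delta|\nabla z|^2-2\operatorname{div}(TS)+T\big[\operatorname{div}S-D^2\rho(y)(\nabla y,\nabla z)\big].$$
Substitute $\nabla y=\nabla v+\nabla z$ in the bracket. The terms linear in $\nabla z$ cancel, and the bracket equals
$$[D^2\rho(y)-D^2\rho(v)](\nabla v,\nabla v)-D^2\rho(y)(\nabla z,\nabla z)+(p-\nabla\rho(v))\cdot\Delta v .$$
Now use (4.3) and the identities
$$|\nabla z|^2=\operatorname{div}(z\cdot\nabla z)-z\cdot\Delta z,\qquad DX(v)(\nabla v,\nabla v)=\operatorname{div}(X(v)\cdot\nabla v)-X(v)\cdot\Delta v.$$
Since $\Delta(\omega_j(y))$ is bounded, we obtain
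$$\Delta\Phi_j\ge\hat z_j\cdot(\xi-\eta)+\operatorname{div}F_j-C\sigma w\quad\text{on }\{y\in U_j\},\qquad|F_j|\le C\delta w.\tag{4.4}$$

(b) *The multipliers.* Fix a small $\theta\in(0,1)$. We claim that, at almost every point where
$$|z|>w/2\quad\text{and}\quad\Phi_j>\Phi_l-\theta\delta w\ \text{ for all }l,\tag{4.5}$$
we have $y\in U_j$ and $\hat z_j\cdot(\xi-\eta)\ge-C\sigma w$.

Some $\omega_l(y)$ equals $1$, and $0\le H(D_l)\le2\delta w$. So (4.5) forces $\omega_j(y)>0$. If $j=0$, then $\xi=\eta=0$.

Otherwise, ξ is a combination of the vectors $\nabla d_l(y)$ with $d_l(y)=0$, and η is a combination of the vectors $\nabla d_l(Pv)$ with $d_l(Pv)=0$. The coefficients are nonnegative and bounded. The index $l$ is $j$ or, at a corner, its companion $i$. Put $D_l^0=d_l(y)-d_l(v)$. Since $|v-Pv|\le\delta$,
$$d_l(y)=0\ \Rightarrow\ D^0_l\ge-\delta,\qquad\qquad d_l(Pv)=0\ \Rightarrow\ D_l^0\le\delta.\tag{4.6}$$

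Consider first $l=j$. In the two cases of (4.6), convexity of $d_j$ and (4.2) give, respectively,
$$\hat z_j\cdot\nabla d_j(y)\ge D_j^0-T(D_j)-C\sigma w,\qquad-\hat z_j\cdot\nabla d_j(Pv)\ge T(D_j)-D_j^0-C\sigma w.$$
If $|D_j^0|>\delta$, the relevant right-hand side is at least $-C\sigma w$, by (4.6). If $|D_j^0|\le\delta$, then $|d_j|\le2\delta$ at $y$ and at $v$. Hence $|d_j|\le2\delta+Cw^2\le C\delta$ on the segment joining them. Now (4.2) gives $T(D_j)=D_j^0+O(\sigma w)$, and the same bound follows.

Consider next $l=i$. Let $\nu_i,\nu_j$ be the two normals at the corner. They are independent, so $|\nu_i\cdot z|+|\nu_j\cdot z|\ge c_0|z|$ with $c_0>0$. As $\omega_i=\omega_j$, (4.5) gives $H(D_j)\le H(D_i)+\theta\delta w$, and so $|D_j|\le|D_i|+\theta w+\delta$.

Take θ, the balls and $1/K_0$ small in terms of $c_0$. Then $D_j$ differs from $\nu_j\cdot z$ by at most $c_0w/100$. The same bound holds for the differences between $\nu_i\cdot z$ and each of
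$$D_i,\qquad D_i^0,\qquad\hat z_j\cdot\nabla d_i(y),\qquad\hat z_j\cdot\nabla d_i(Pv).$$
Therefore $|\nu_i\cdot z|\ge c_0w/5$, these four numbers have the same sign, and $|D_i^0|>\delta$. By (4.6), the terms with index $i$ contribute nonnegatively to $\hat z_j\cdot(\xi-\eta)$. This proves the claim.

(c) *Conclusion.* Extend $F_j$ by zero, and solve $(\Delta-r^{-2})f_j=\operatorname{div}F_j$ in $H^1(\mathbb R^n)$. The gradient of the fundamental solution has $L^1$ norm $Cr$. So $f_j$ is continuous and $|f_j|\le Cr\delta w$. Fix $r$ so that $|f_j|\le\theta\delta w/3$. For a large constant $C'$, steps (a) and (b) show that
$$\Psi_j=\Phi_j-f_j+C'\sigma w|x|^2$$
is strictly subharmonic on the open set defined by (4.5).

Let $(j,x_0)$ maximize $\Psi_j(x)$ over all $j$ and $x\in\bar\Omega$. The second condition of (4.5) holds at $x_0$. The first must therefore fail, that is, $|z(x_0)|\le w/2$. Since $\Psi_j=|z|^2/2+O(\sigma w)$ uniformly, we get $w^2/2\le w^2/8+C\sigma w$. □

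## 5. Sharp Rates and the Control Problem

We first determine when the estimate of [3, Theorem 3.1] survives up to a constant factor.

**Theorem 5.1.** *Assume $t_*\le1$. An estimate $\|y_u^\varepsilon-y_u\|_\infty\le C\varepsilon$, with $C$ independent of $\varepsilon>0$ and of $u\in L^\infty$, holds if and only if $\mathcal C$ is a polytope.*

*Proof.* For a polytope, apply Theorem 4.1 and note that $\delta\le\varepsilon$.

Conversely, assume the estimate. Theorem 3.1 with $k\ge\max(k_0,1/a)$ shows that distinct normals at round points are uniformly separated. So there are finitely many of them. By the density of round points, $\partial\mathcal C$ lies in finitely many supporting hyperplanes, and $\mathcal C$ is a polytope. □

**Theorem 5.2.** *Let $m=2$. If (V) holds, then $E_M(\varepsilon)=O(\varepsilon)$ for every $M$. If (V) fails, then $E_M(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$, for every sufficiently large $M$.*

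*Proof.* The first assertion is Theorem 4.2(ii). Since $E_M$ increases with $M$, it remains to prove (V) under the assumption that $\liminf E_M(\varepsilon)/\varepsilon<\infty$ for every $M$.

Apply Theorem 3.1 with $k^2=\max(k_0^2,|p_1-p_2|^{-1})$. One value of $M$ serves for all pairs of round points. When $a$ is small, the term $Ka^2k^2$ can be absorbed in the inequality $c\,ak^2\le K(1+a^2k^2)$. Thus, for some $a_0>0$,
$$|\nu_1-\nu_2|<a_0\quad\Longrightarrow\quad|\nu_1-\nu_2|\le C|p_1-p_2|.\tag{5.1}$$
By density, (5.1) extends to the one-sided normals at arbitrary boundary points. The normal therefore jumps by at least $a_0$ at each corner, and there are finitely many corners. Between them the normal is continuous, hence Lipschitz by (5.1).

Let $\gamma_0$ parametrize $\partial\mathcal C$ by arc length, and let $I=(s_0-l/2,s_0+l/2)$ be an arc as in (V). It suffices to treat small $l$, since a longer arc is covered by boundedly many overlapping short ones. The curve
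$$\gamma(t)=\gamma_0(s(t)),\qquad s(t)=s_0+l\sin(t/\sqrt l),$$
avoids the corners. It is a Λ-track with Λ independent of $I$. Theorem 3.2 and (3.4) give $\operatorname{Var}(N';(-L,L))\le C$, uniformly in $I$.

During the interval $(-L,L)$ the curve crosses $I$ at least $c/\sqrt l$ times. On one of these crossings the variation of $N'$ is at most $C\sqrt l$. There $\kappa(s(t))=|N'(t)|/|s'(t)|$ and $|N'|\le C\sqrt l$. Both the supremum and the variation of $1/|s'|$ on the crossing are at most $C/\sqrt l$. Hence $\operatorname{Var}(\kappa;I)\le C$. □

**Remark 5.1.** A curvature equal to $2+\sin\log|s|$ near $s=0$ destroys the linear rate if the boundary is $C^1$ at $s=0$. It is compatible with the linear rate if that point is a corner. The reason is that a state with bounded Laplacian must slow down near a corner; see (A.2).

**Remark 5.2.** Condition (5.1) at round points is necessary for the linear rate for every $m$. It fails near the apex of a truncated circular cone in $\mathbb R^3$. So the linear rate fails for this second-order cone constraint. We do not have a full characterization for $m\ge3$.

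For the next two theorems we need a family of bodies. Given $a_k\ge0$ with $\sum a_k<1$, identify $\mathbb R^2$ with $\mathbb C$ and put
$$\Theta(s)=s+\sum_{k\ge1}a_k2^{-k}\sin(2^ks),\qquad\gamma_0'(s)=ie^{i\Theta(s)}.$$
We have $\Theta'>0$ and $\Theta(s+\pi)=\Theta(s)+\pi$. So $\gamma_0$ bounds a centrally symmetric convex body, which we center at $0$. It is of class $C^2$, with normal $e^{i\Theta}$ and curvature $\Theta'$.

For $m>2$ take $\{(p,p')\in\mathbb R^2\times\mathbb R^{m-2}:\ |p|_0^4+|p'|^4\le1\}$, where $|\cdot|_0$ is the gauge of the planar body. This preserves the regularity and the normal along $\gamma_0$.

Consider second differences of step $\pi2^{-k}$. That of $e^{i\Theta}$ equals $ie^{i\Theta}$ times that of Θ, up to $O(4^{-k})$. That of Θ has the coefficient $-4a_k2^{-k}$ on $\sin(2^ks)$. For the track $\gamma(t)=\gamma_0(2\pi t/L)$, inequality (3.5) therefore gives
$$W(\varepsilon)\ge c\,a_k2^{-k}-C4^{-k}\qquad\text{whenever }\varepsilon\ge\varepsilon_k:=L^24^{-k}.\tag{5.2}$$

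**Theorem 5.3.** *Let $m\ge2$ and $0<\alpha<1$. There is a convex body of class $C^{2,\alpha}$, with positive curvature if $m=2$, such that for each large $M$ and all small ε,*
$$c\,\varepsilon^{(1+\alpha)/2}\le\sup_{\|u\|_\infty\le M}\|y_u^\varepsilon-y_u\|_{L^1}\le|\Omega|\,E_M(\varepsilon)\le C\varepsilon^{(1+\alpha)/2}.$$

*Proof.* Take $a_k=c2^{-k\alpha}$ with $c$ small. The curvature is then a Weierstrass function of class $C^{0,\alpha}$. By (5.2), $W(\varepsilon)\ge c\varepsilon^{(1+\alpha)/2}$ for small ε. Apply Theorems 3.2 and 4.2(i). □

In Theorem 5.3 the control depends on ε. To compare with [3, Theorem 4.1], we now fix $f,\psi\in C(\bar\Omega;\mathbb R^m)$ and consider
$$\min\int_\Omega(\psi\cdot y+|u|)\,dx\quad\text{s.t.}\quad-\Delta y+\beta(y)\ni f+u,\quad y|_\Gamma=0,\quad|u|\le1\text{ a.e.}\tag{5.3}$$
Let $\mathcal V$ be its optimal value, and let $\mathcal V_\varepsilon$ be the value with $\beta_\varepsilon$ in place of β. Clearly $|\mathcal V_\varepsilon-\mathcal V|\le CE_M(\varepsilon)$ with $M=\|f\|_\infty+1$.

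**Theorem 5.4.** *Let $m\ge2$ and $0\le\alpha<1$, and let $\omega(\varepsilon)>0$ satisfy $\omega(\varepsilon)=o(\varepsilon^{(1+\alpha)/2})$. There are a convex body of class $C^{2,\alpha}$ (of class $C^2$ if $\alpha=0$) and continuous $f,\psi$ such that*
$$\limsup_{\varepsilon\to0}\frac{|\mathcal V_\varepsilon-\mathcal V|}{\omega(\varepsilon)}=\infty.$$

*Proof.* We may assume $\omega(\varepsilon)\ge\varepsilon$. For $\alpha>0$, take the body of Theorem 5.3. For $\alpha=0$, choose $k_1<k_2<\cdots$ with $\omega(\varepsilon_{k_j})\le4^{-j}2^{-k_j}$, and put $a_{k_j}=2^{-j-1}$ and $a_k=0$ otherwise. In both cases (5.2) gives $\limsup W/\omega=\infty$.

The sets
$$\{\lambda\in\mathcal X:\ \|y_{u_\lambda}^\varepsilon-y_{u_\lambda}\|_1\le j\,\omega(\varepsilon)\ \text{ for all }\varepsilon\le1/j\},\qquad j\ge1,$$
are closed, by (2.2). They have empty interior, by Theorem 3.2 and the density of the functions $b(h)$. By Baire's theorem, some λ belongs to none of them.

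Put $f=u_\lambda$, which is continuous because γ is $C^2$. The uniform boundedness principle gives a continuous ψ with
$$\limsup_{\varepsilon\to0}\frac1{\omega(\varepsilon)}\Big|\int_\Omega\psi\cdot(y_f^\varepsilon-y_f)\,dx\Big|=\infty.$$
Monotonicity and Kato's inequality give $-\Delta|y_{f+u}-y_f|\le|u|$. Hence $\|y_{f+u}-y_f\|_1\le C_\Omega\|u\|_1$, and the same holds for the smoothed states. Rescale ψ so that $C_\Omega\|\psi\|_\infty\le1$. Then $u=0$ is optimal in (5.3) and in each smoothed problem, so the integral above equals $\mathcal V_\varepsilon-\mathcal V$. □

**Remark 5.3.** These results limit the quantitative estimates of [3] when the state is a vector. They do not exclude a Pontryagin principle for systems, since the use of Ekeland's principle there only requires the error to tend to zero.

## Appendix

*Proof of Lemma 4.1.* In case (i), $d$ is $C^{2,\alpha}$ near $\partial\mathcal C$. Let $\rho_j$ be its convolution with an even mollifier of radius $\sqrt\delta$, and let $X_j=0$. Then $|\nabla\rho_j|\le1$, $|D^2\rho_j|\le C$, $|\nabla\rho_j-\nabla d|\le C\sigma$ and $|D^3\rho_j|\le C\sigma/\delta$. This gives (4.2) and (4.3).

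In case (ii) we treat a ball centered at a corner first, and write $d$ for $d_j$. Use coordinates $p=(p_1,p_2)$ centered at the corner. The positive $p_1$ axis is tangent to the side, and the $p_2$ axis is its outer normal. Let $s(p)$ be the arc length parameter of the nearest point of the continued side, with $s=0$ at the corner, and let τ be the unit tangent there. Almost everywhere,
$$\nabla s=\frac{\tau}{1+\kappa d},\qquad D^2d=\frac{\kappa}{1+\kappa d}\,\tau\otimes\tau.$$
Also $d=p_2$ for $p_1\le0$, and $|d-p_2|\le C|p|^2$, $|\nabla(d-p_2)|\le C|p|$.

(a) *The function.* Let $\vartheta$ be homogeneous of degree zero and smooth off $0$, with $0\le\vartheta\le1$. Take $\vartheta=1$ where $|p_2|\le p_1$ and $\vartheta=0$ where $|p_2|\ge2p_1$. Put
$$\tilde\rho=p_2+\vartheta\,(d-p_2),\qquad\rho=\tilde\rho+C_1\tilde\rho^{\,2}.$$
These functions are $C^{1,1}$. Where $p_1>0$ and $\vartheta\ne1$ we have $|p|\le C|d|$. Hence $|\tilde\rho-d|\le Cd^2$ and $|\nabla\tilde\rho-\nabla d|\le C|d|$ throughout the ball. For $C_1$ large and the ball small, it follows that
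$$|\nabla\rho-\nabla d|\le C|d|,\qquad|\nabla\rho|\le1+Cd_+.$$

By differentiation, $D^2\rho(p)=B(p,\kappa(s(p)))$ for a bounded matrix function $B$. For $e\in\mathbb R^2$ it satisfies
$$|\nabla_pB|\le C/|p|,\qquad|\partial_\kappa B\,e\cdot e|\le C\vartheta\,(\tau\cdot e)^2.$$
Let $o(s)$ be the essential oscillation of κ on $(s-3w,s+3w)$. We may assume $|\nabla s|\le2$. Then, for each $|h|\le w$ and almost every $p$,
$$\big|[D^2\rho(p+h)-D^2\rho(p)]e\cdot e\big|\le C\vartheta\,o(s)\,(\tau\cdot e)^2+\frac{Cw}{|p|+w}|e|^2.$$

(b) *The vector field.* In the range of $s$ under consideration, $\int_t^{2t}o\,ds\le Cw$ for $t>0$. For $t\ge6w$ this follows from (V) and Fubini's theorem. For $t<6w$ it follows from the boundedness of κ.

Let $\bar o$ equal the mean of $o$ on each of the intervals $[0,w]$ and $[2^lw,2^{l+1}w]$, $l\ge0$. Put $O(s)=\int_0^s(o-\bar o)$. Then, for $s\ge0$,
$$0\le\bar o(s)\le\frac{Cw}{s+w},\qquad|O(s)|\le C\min(s,w).$$
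On the support of $\vartheta$, $s$ is comparable to $|p|$. So the field $X=C_2\vartheta\,O(s)\,\tau$ is Lipschitz and $|X|\le Cw$. Moreover, $DX\,e\cdot e$ differs from $C_2\vartheta\,o(s)(\tau\cdot e)^2/(1+\kappa d)$ by at most $Cw|e|^2/(|p|+w)$. For $C_2$ large we conclude that
$$\big|[D^2\rho(p+h)-D^2\rho(p)]e\cdot e\big|\le DX(p)e\cdot e+\frac{Cw}{|p|+w}|e|^2.\tag{A.1}$$

Let $\rho_j$ and $X_j$ be the mollifications of ρ and $X$ at radius $\delta\le w/2$. They satisfy (4.2). They also satisfy (A.1) at every point, with a larger constant $C$.

(c) *The speed near the corner.* Return to the original coordinates. Let $p_*$ be the corner and let ν be either of its two normals. The function $g=\delta+\nu\cdot(p_*-v)$ is nonnegative in Ω and has bounded Laplacian. The gradient estimate for nonnegative harmonic functions gives
$$|\nabla g(x)|\le C\big(g(x)/r+r\big),\qquad 0<r\le\operatorname{dist}(x,\Gamma).$$
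Where $y\in U_j$, the distance to Γ is bounded below, because $y$ is uniformly Lipschitz and vanishes on Γ. Optimizing in $r$ gives $|\nabla g|^2\le Cg$ there. Since the two normals are independent,
$$|\nabla v|^2\le C(|v-p_*|+\delta).\tag{A.2}$$
Apply (A.1) at the point $v$, with $h=z$ and $e=\partial_kv$, and sum over $k$. Together with (A.2), this proves (4.3).

If the center of the ball is not a corner, κ has bounded variation on the relevant arc, so $\int o\,ds\le Cw$. Take $\rho=d$, $\vartheta=1$ and $\bar o=0$. The same computation gives (A.1) with last term $Cw|e|^2$, and mollification completes the proof. □
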